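\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\Th}{\Theta}
\title{Certifying Robust Decisions with One Translation Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
One property of convex functions controls both the mean and the variance of
a Gaussian sample. We use it to give a simpler proof of the fixed-checkpoint
certification theorem of Ahadi and Paynabar for distributionally robust
decisions. Sliding the two tails of a density toward its mode proves
coverage, with no moment generating function and no quoted tail bound.
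Coverage alone then places the confidence set inside the required outer box,
by a comparison of interval lengths. The rule, the hypotheses, and the
sufficient budget are unchanged. For coordinatewise confidence sets, the
bound on the failure probability improves from $\delta$ to $\delta/2$.
\end{abstract}

\section{Introduction}

Suppose that each experiment reveals one known projection of a hidden
Gaussian vector. A learner wants the decision whose mean loss plus a
multiple of its standard deviation is smallest. It may inspect the data at
finitely many checkpoints, and it should name a decision only when the data
rule out every competitor.

Ahadi and Paynabar~\cite{ap} introduced a confidence-set rule for this
problem. Their main guarantee, Theorem~3 of that paper, gives a checkpoint
by which the rule returns the optimal decision with high probability. Their
proof, the only one we know, quotes the Gaussian tail bound and both
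chi-square bounds of Laurent and Massart~\cite{lm}. The resulting deviation
events are used once to show that the confidence set covers the true model,
and again to show that it lies in a deterministic box.

We ask how much of this is needed. Two observations shorten the argument.
First, the sample mean and the \emph{logarithm} of the sample variance have
log-concave densities that peak at the true values. One translation
inequality therefore bounds all four tails. Second, the radii of the outer
box are the lengths of the confidence intervals, with the lower confidence
limit for the variance replaced by the true variance. A confidence set that
covers is therefore already enclosed.

These observations prove both parts of the certification theorem, with the
original intervals and radii. The only distributional facts we take as known
are the laws of the mean and variance of a Gaussian sample. We also include
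the short soundness and abstention theorems of~\cite{ap}, so that
Theorems~1--3 carry the same numbers in both papers. We claim no new
argument for those two.

\section{Related work}

The rule and the three theorems are due to Ahadi and Paynabar~\cite{ap}.
Their objective comes from the moment ambiguity set of Delage and
Ye~\cite{dy}, and their observation law from Weltz et al.~\cite{weltz}.
Deriving correctness from coverage and a stopping time from interval widths
is standard in best-arm identification~\cite{edmm}. Jourdan et
al.~\cite{jdk} and Chowdhury et al.~\cite{csmg} give time-uniform bounds for
a Gaussian mean and variance together. Their regions differ from the
fixed-count intervals that the present theorem prescribes.

Laurent and Massart~\cite{lm} obtain their chi-square bounds by estimating a
Laplace transform and optimizing an exponential Markov inequality. The
exponent $r-1-\log r$ that appears below, and its estimation by Taylor
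bounds, are familiar from such calculations; see Dasgupta and
Gupta~\cite{dg}. Here that exponent is read directly from a density.

The translation inequality is not new. It is a form of the bound
$\Pr(g(W)\le u)\le u/\max g$ for a real variable $W$ with log-concave
density $g$, given by Lov\'asz and Vempala~\cite{lv}. Its proof parallels
the ``new better than used'' property in reliability theory~\cite{bp}.
Bobkov and Madiman~\cite{bm} and Fradelizi et al.~\cite{fmw} study the
concentration of $\log g(W)$ in all dimensions. We prove the form we need
and invoke none of these results. Our contribution is its use, together with
the length comparison, to prove the certification theorem.

\section{Model and objective}

Let $S$ be a finite set of sampled queries and $\X$ a finite set of
decisions, with known features $\varphi(\cdot)\in\R^M$. A model is a pair
$\theta=(\mu,\Sigma)$ in a class $\Th\subseteq\R^M\times\mathbb S_+^M$. For
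a query or decision $a$ and a fixed $c>0$, write
\[
 m_a(\theta)=\varphi(a)^\top\mu,\qquad
 v_a(\theta)=\varphi(a)^\top\Sigma\varphi(a),\qquad
 R_\theta(a)=m_a(\theta)+c\sqrt{v_a(\theta)}.
\]
The true model is $\theta^\star\in\Th$. Each use of query $q$ gives a fresh
draw from $\mathcal N(m_q^\star,v_q^\star)$, where
$m_q^\star=m_q(\theta^\star)$ and $v_q^\star=v_q(\theta^\star)>0$. Let
$x^\star$ minimize $R_{\theta^\star}$ over $\X$, and fix $\delta\in(0,1)$.
A rule outputs $\widehat x\in\X\cup\{\bot\}$, where $\bot$ means unresolved.
We call it $\delta$-correct if, under each model in $\Th$, it outputs a
suboptimal decision with probability at most $\delta$.

The fiber $\F_S(\theta^\star)$ consists of the models in $\Th$ with
$m_q(\theta)=m_q^\star$ and $v_q(\theta)=v_q^\star$ for all $q\in S$. Its
margins are
\[
 \Delta_{x^\star z}=\inf_{\theta\in\F_S(\theta^\star)}
 [R_\theta(z)-R_\theta(x^\star)],\qquad
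 \Delta_S=\min_{z\ne x^\star}\Delta_{x^\star z}.
\]

\section{The confidence-set certificate}

We recall the rule of~\cite{ap}. The checkpoints $N_1<\cdots<N_J$ and the
counts $n_{q,j}\ge2$ of responses to $q$ by checkpoint $j$ are chosen in
advance. We regard all these responses as drawn even if the rule stops
early. At each \emph{eligible} checkpoint $j$, the rule forms a confidence
set $\mathcal H_j\subseteq\Th$ and computes bounds
\begin{equation}
 \underline D_j(x,z)\le\inf_{\theta\in\mathcal H_j}[R_\theta(z)-R_\theta(x)].
 \label{eq:solver}
\end{equation}
It skips the other checkpoints. The solver has error at most $\eta_j\ge0$ if
the two sides of \eqref{eq:solver} differ by at most $\eta_j$. A candidate
$x$ \emph{passes} if $\underline D_j(x,z)>0$ for all $z\ne x$. The rule
outputs the first candidate that passes. It outputs $\bot$ if it meets an
empty $\mathcal H_j$ or runs out of checkpoints.

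\paragraph{Coordinatewise sets.}
Let $\bar y_{q,j}$ and $s_{q,j}^2$ denote the sample mean and the unbiased
sample variance, and put
\[
 L=\log\frac{4|S|J}{\delta},\qquad
 \epsilon_{q,j}=2\sqrt{\frac{L}{n_{q,j}-1}}+\frac{2L}{n_{q,j}-1}.
\]
For these sets, $j$ is eligible when $\epsilon_{q,j}<1$ for all $q\in S$.
Omitting the subscripts $q,j$, define
\begin{equation}
 \ell=\frac{s^2}{1+\epsilon},\quad U=\frac{s^2}{1-\epsilon},\quad
 I^v=[\ell,U],\quad
 I^m=\Bigl[\bar y-\sqrt{2UL/n},\ \bar y+\sqrt{2UL/n}\Bigr].
 \label{eq:intervals}
\end{equation}
The coordinatewise confidence set is
\[
 \mathcal C_j=\{\theta\in\Th:\ m_q(\theta)\in I^m_{q,j}\text{ and }
 v_q(\theta)\in I^v_{q,j}\text{ for all }q\in S\}.
\]

\section{Coverage from a translation}

The next lemma compares the two tails of a density with its two halves. The
halves have total mass one, so no normalizing constant has to be computed.

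\begin{lemma}[Translation inequality]
\label{lem:shift}
Let $W$ have density proportional to $e^{-V}$, where $V:\R\to\R$ is convex
and $V(0)=0$. If $a<0<b$ and $V(a),V(b)\ge L$, then
$\Pr(W\notin[a,b])\le e^{-L}$.
\end{lemma}

\paragraph{Proof.} Given in Appendix~\ref{app:shift}.

\medskip
Applying the lemma to $\bar y-m^\star$ and to $\log(s^2/v^\star)$ gives
coverage.

\begin{proposition}[Coordinatewise coverage]
\label{prop:coverage}
With probability at least $1-\delta/2$, we have
$\theta^\star\in\mathcal C_j$ at every eligible checkpoint.
\end{proposition}

\paragraph{Proof.} Given in Appendix~\ref{app:coverage}.

\section{Guarantees}

The first two statements concern what a rule may output. The third is the
main theorem and says when the optimal decision is returned.

\begin{theorem}[Soundness]
\label{thm:sound}
Suppose that under each $\theta^\star\in\Th$, with probability at least
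$1-\delta$, the set $\mathcal H_j$ contains $\theta^\star$ at every eligible
checkpoint. Then the rule is $\delta$-correct, whether the queries are fixed
or adaptive.
\end{theorem}

\paragraph{Proof.} Given in Appendix~\ref{app:sound}.

\begin{theorem}[Abstention]
\label{thm:abstain}
Let $\theta_0,\theta_1\in\Th$ induce the same response law at each $q\in S$
and share no optimal decision. A rule that uses only $S$ and is
$\delta$-correct at both models outputs $\bot$ with probability at least
$1-2\delta$ under either one.
\end{theorem}

\paragraph{Proof.} Given in Appendix~\ref{app:abstain}.

\medskip
For the coordinatewise sets at an eligible checkpoint, define the radii
\begin{equation}
 d^m_{q,j}=2\sqrt{\frac{2v_q^\star L}{n_{q,j}}\,
 \frac{1+\epsilon_{q,j}}{1-\epsilon_{q,j}}},\qquad
 d^v_{q,j}=\frac{2\epsilon_{q,j}v_q^\star}{1-\epsilon_{q,j}},
 \label{eq:radii}
\end{equation}
and the outer box
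\[
 \mathcal E_j^{\rm box}=\{\theta\in\Th:\
 |m_q(\theta)-m_q^\star|\le d^m_{q,j}\text{ and }
 |v_q(\theta)-v_q^\star|\le d^v_{q,j}\text{ for all }q\in S\}.
\]

\begin{theorem}[Certification by a fixed checkpoint]
\label{thm:main}
Let $j$ be an eligible checkpoint at which the solver has error at most
$\eta_j$.

\smallskip\noindent
\textup{(a)} Given outer sets $\mathcal E_i\subseteq\Th$, let $G$ be the
event that $\theta^\star\in\mathcal H_i\subseteq\mathcal E_i$ for every
eligible $i$. On $G$, the inequality
\begin{equation}
 \min_{z\ne x^\star}\inf_{\theta\in\mathcal E_j}
 [R_\theta(z)-R_\theta(x^\star)]>\eta_j
 \label{eq:outer}
\end{equation}
implies that the rule outputs $x^\star$ by $N_j$. Thus, when
$\Pr(G)\ge1-\delta$, a deterministic $\mathcal E_j$ satisfying
\eqref{eq:outer} makes $N_j$ a sufficient budget at level $1-\delta$. For
outer sets calibrated offline, the implication holds at all such $j$ at
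once, with probability at least $\Pr(G)$ over calibration and data.

\smallskip\noindent
\textup{(b)} Take $\mathcal H_i=\mathcal C_i$ and let $\Delta_S>0$. Suppose
that finite constants $L^m_{qz},L^v_{qz}\ge0$ satisfy
\begin{equation}
 R_\theta(z)-R_\theta(x^\star)\ge\Delta_{x^\star z}
 -\sum_{q\in S}\bigl(L^m_{qz}|m_q(\theta)-m_q^\star|
 +L^v_{qz}|v_q(\theta)-v_q^\star|\bigr)
 \label{eq:modulus}
\end{equation}
for all $z\ne x^\star$ and all $\theta$ in a neighborhood of
$\F_S(\theta^\star)$ that contains $\mathcal E_j^{\rm box}$. If
\begin{equation}
 \min_{z\ne x^\star}\Bigl\{\Delta_{x^\star z}
 -\sum_{q\in S}\bigl(L^m_{qz}d^m_{q,j}+L^v_{qz}d^v_{q,j}\bigr)\Bigr\}>\eta_j,
 \label{eq:budget}
\end{equation}
then $\mathcal E_j^{\rm box}$ satisfies \eqref{eq:outer}, and the rule
outputs $x^\star$ by $N_j$ with probability at least $1-\delta/2$.
\end{theorem}

\paragraph{Proof.} Given in Appendix~\ref{app:main}.

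\medskip
This is Theorem~3 of~\cite{ap}, with $1-\delta/2$ replacing $1-\delta$ in
part~(b). The value of $L$ matters only in the final union bound, so
$L=\log(2|S|J/\delta)$ already gives the original level.

\begin{remark}[Coverage cannot be bypassed]
Take $J=1$, an exact solver, and $\Th=\{\theta^\star\}$ with a unique
optimum. At an eligible checkpoint, the hypotheses of part~(b) hold with
zero coefficients, and the rule outputs $x^\star$ exactly when
$\theta^\star\in\mathcal C_1$. Every proof of the theorem therefore contains
a coverage bound for the intervals \eqref{eq:intervals}.
\end{remark}

\section{Discussion and limitations}

Table~\ref{tab:compare} compares the two proofs. The earlier one could be
made self-contained by specializing the Chernoff method to the two laws at
hand. One would compute two moment generating functions, apply Markov's
inequality, choose a parameter for each tail, and estimate the resulting
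exponents. Our proof keeps only the last of these steps and replaces the
others by Lemma~\ref{lem:shift}. The factor of two is saved because the
lemma treats opposite tails together.

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}(b).}
\label{tab:compare}
\smallskip
\begin{tabular}{lll}
\toprule
Step & Ahadi and Paynabar & This paper\\
\midrule
Mean coverage & Gaussian tail bound, quoted & Lemma~\ref{lem:shift}\\
Variance coverage & Two Laurent--Massart bounds, quoted & Lemma~\ref{lem:shift}\\
Enclosure & Estimates from each deviation event & The inequality $\ell\le v^\star$\\
Failure bound & $\delta$ & $\delta/2$\\
\bottomrule
\end{tabular}
\end{table}

The simplification lies in coverage and enclosure. Part~(a) rests on the
monotonicity of an infimum, as it does in~\cite{ap}. That paper also has a
separate proposition verifying the hypothesis of part~(a) for a calibrated
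ellipsoid, which we neither use nor reprove. Like the original, part~(b)
needs Gaussian responses and counts fixed in advance, and it gives no bound
on the expected stopping time.

\section*{Impact Statement}
This paper makes an existing statistical guarantee easier to verify. It
introduces no new procedure and offers no evidence on whether the Gaussian
model suits a given application.

\appendix
\section{Proofs of Main Statements}

\subsection{Proof of Lemma 1}
\label{app:shift}
\begin{proof}
If $u$ and $w$ have the same sign, convexity and $V(0)=0$ give
$V(u)\le\frac{u}{u+w}V(u+w)$ and $V(w)\le\frac{w}{u+w}V(u+w)$. Adding yields
$V(u+w)\ge V(u)+V(w)$. With $u=a$ and $u=b$, this gives
\[
 \int_{\R\setminus[a,b]}e^{-V(w)}\,dw
 =\int_{-\infty}^0e^{-V(a+w)}\,dw+\int_0^\infty e^{-V(b+w)}\,dw
 \le e^{-L}\int_\R e^{-V(w)}\,dw.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition 1}
\label{app:coverage}
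\begin{proof}
Fix a query and an eligible checkpoint, omit their subscripts, and put
$\nu=n-1$. The error $\bar y-m^\star$ has law $\mathcal N(0,v^\star/n)$.
Lemma~\ref{lem:shift} with $V(w)=nw^2/(2v^\star)$ gives
$|\bar y-m^\star|\le\sqrt{2v^\star L/n}$, except with probability at most
$e^{-L}$.

The variable $\nu s^2/v^\star$ has the $\chi^2_\nu$ density, proportional to
$u^{\nu/2-1}e^{-u/2}$. Substituting $u=\nu e^w$ shows that
$\log(s^2/v^\star)$ has density proportional to $e^{-V}$, with the convex
function $V(w)=\frac\nu2(e^w-1-w)$. Put $t=2\sqrt{L/\nu}$, so that
$1+\epsilon=1+t+t^2/2\le e^t$. Then
\[
 \epsilon-\log(1+\epsilon)\ge\epsilon-t=\frac{t^2}2,\qquad
 -\epsilon-\log(1-\epsilon)\ge\frac{\epsilon^2}2\ge\frac{t^2}2.
\]
Hence $V(\log(1\pm\epsilon))\ge\nu t^2/4=L$. Lemma~\ref{lem:shift} gives
$1-\epsilon\le s^2/v^\star\le1+\epsilon$, except with probability at most
$e^{-L}$.

The second event says $\ell\le v^\star\le U$, and the first then gives
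$m^\star\in I^m$. Over all queries and eligible checkpoints, the failure
probabilities sum to at most $2|S|Je^{-L}=\delta/2$.
\end{proof}

\subsection{Proof of Theorem 1}
\label{app:sound}
\begin{proof}
If $\theta^\star\in\mathcal H_j$ and $x$ passes at $j$, then
\eqref{eq:solver} gives
\begin{equation}
 R_{\theta^\star}(z)-R_{\theta^\star}(x)\ge\underline D_j(x,z)>0
 \qquad(z\ne x).
 \label{eq:sound}
\end{equation}
So on the coverage event only $x^\star$ can pass, however the queries were
chosen.
\end{proof}

\subsection{Proof of Theorem 2}
\label{app:abstain}
\begin{proof}
Given the past, each query and response has the same conditional law under
both models, so $\widehat x$ has the same law under both. Every decision is
suboptimal for at least one of them. A union bound gives
$\Pr(\widehat x\ne\bot)\le2\delta$.
\end{proof}

\subsection{Proof of Theorem 3}
\label{app:main}
\begin{proof}
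(a) On $G$ no confidence set is empty, and by \eqref{eq:sound} only
$x^\star$ can pass. The rule therefore outputs $x^\star$ before checkpoint
$j$ or reaches that checkpoint. In the latter case $x^\star$ passes, because
$\mathcal H_j\subseteq\mathcal E_j$ and \eqref{eq:outer} give
\[
 \underline D_j(x^\star,z)\ge
 \inf_{\theta\in\mathcal E_j}[R_\theta(z)-R_\theta(x^\star)]-\eta_j>0
 \qquad(z\ne x^\star).
\]

(b) Inserting the radii into \eqref{eq:modulus} and using \eqref{eq:budget}
gives \eqref{eq:outer} for $\mathcal E_j^{\rm box}$. By part~(a) and
Proposition~\ref{prop:coverage}, it remains to show that
$\theta^\star\in\mathcal C_i$ implies
$\mathcal C_i\subseteq\mathcal E_i^{\rm box}$. Since
$U=\ell(1+\epsilon)/(1-\epsilon)$, the intervals for any query have lengths
\[
 |I^m|=2\sqrt{\frac{2\ell L}{n}\,\frac{1+\epsilon}{1-\epsilon}},\qquad
 |I^v|=\frac{2\epsilon\ell}{1-\epsilon}.
\]
These are the radii \eqref{eq:radii} with $\ell$ in place of $v^\star$, and
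$\theta^\star\in\mathcal C_i$ gives $\ell\le v^\star$. Each interval thus
contains the true value and is no longer than the corresponding radius,
which proves the inclusion.
\end{proof}

\end{document}
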